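# A Method for Approximating the Regularity Radius of Interval Matrices in Time $(2-\delta)^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Determining the regularity radius $r^*$ of an $n\times n$ interval matrix by orthant decomposition takes about $2^n$ linear programs. In this paper it is shown that exponentially fewer suffice for any fixed relative accuracy. For rational data and $0<\varepsilon\le1$, a randomized method is given whose running time is $(2-\varepsilon/50)^n$ times a polynomial in the input size. It always returns a verified upper bound $\bar r$ on $r^*$, and $\bar r\le(1+\varepsilon)r^*$ holds with probability at least $1-e^{-n}$. No assumption on signs, rank or conditioning is needed. The method rests on a dichotomy: after the radii are enlarged by $1+\varepsilon$, either many orthants contain null vectors, or many sets of columns can be frozen at their centers without losing singularity. Among fixed lists of the linear programs used, a saving of order $\varepsilon$ in the base is best possible. For matrices depending on interval parameters through rank-one terms, and for fixed $\varepsilon$, a deterministic method is obtained with the same base and the number of parameters as exponent.

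**Keywords:** interval matrices, regularity radius, orthant decomposition, exponential-time approximation

**AMS subject classifications:** 65G40, 15A18, 68W25

## 1 Introduction

Let $A^c$ and $R\ge0$ be real $n\times n$ matrices. Absolute values and inequalities are taken entrywise. For $r\ge0$ put

$$\mathbf A(r)=\{A:\ |A-A^c|\le rR\}. \tag{1.1}$$

The regularity radius is

$$r^*=\min\{r\ge0:\ \mathbf A(r)\text{ contains a singular matrix}\}, \tag{1.2}$$

with $r^*=\infty$ if there is no such $r$. Thus $\mathbf A(1)$ is regular precisely when $r^*>1$. For symmetric data with $A^c$ positive definite, $r^*$ is also the radius of positive definiteness [13]. The case $R=I$ corresponds to the sign-real spectral radius, which is closely related to the P-matrix property [15].

Computing $r^*$ is NP-hard [12]. By the Oettli–Prager theorem [10], $\mathbf A(r)$ contains a singular matrix if and only if

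$$|A^cx|\le rR|x| \tag{1.3}$$

has a nonzero solution. This system is linear in each orthant, so $2^{n-1}$ linear programs decide it. The other criteria surveyed in [14] are also of exponential nature, and the recursive P-matrix test of [17] takes $O(2^n)$ operations.

One response has been to design methods that are not a priori exponential [6, 3]. In particular, Kolev [7] uses enclosures of the right and left eigenvectors of an associated eigenvalue problem to fix their signs. If some signs remain undecided, his method either tries all their combinations or returns an upper bound on $r^*$. That bound is close in several of his experiments, but its accuracy is not guaranteed. Another response has been to use polynomial-time bounds. For general $R$, Rump's bounds [16] differ by the factor $(3+2\sqrt2)n$, and the constant has recently been improved [18]. If all entries of $R$ are equal, semidefinite programming gives a constant factor [2].

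This leaves open whether an upper bound of *prescribed* accuracy is cheaper, in the worst case, than a search through all orthants. For MAX-$k$-SAT the analogous statement is true because an assignment with few wrong bits is nearly optimal [5]. That argument fails for (1.3), where a single wrong sign can be fatal (Example 2). The subexponential algorithms found in 2026 for bounded-width satisfiability (see [1]) do not appear to apply either, since (1.3) is dense and involves real magnitudes.

The question is answered here for all interval matrices. For $0<\varepsilon\le1$, the following is proved.

1. For rational data, a randomized method returns a verified bound $\bar r\ge r^*$ in time $(2-\varepsilon/50)^n$ times a polynomial. With probability at least $1-e^{-n}$, it satisfies $\bar r\le(1+\varepsilon)r^*$ (Theorem 4.1). If enclosures as in [7] fix all but $m$ signs, the exponent $n$ becomes $m$ (Theorem 4.2).
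2. One list of $O(n^3(2-\varepsilon/50)^n)$ tests achieves this accuracy for all real interval matrices of order $n$. Every list of such tests with this property has at least $\frac12(2-\varepsilon)^n$ members (Theorems 3.2 and 5.1).
3. For a regular interval linear system, the same randomized method gives an inner bound on the hull. With the same probability, it is at least as good as the exact bound for radii divided by $1+\varepsilon$ (Theorem 4.3).
4. For $K$ parameters entering through rank-one terms, and for fixed $\varepsilon$, a deterministic method encloses $r^*$ within the factor $1+\varepsilon$ in time $(2-\varepsilon/50)^K$ times a polynomial (Theorem 4.4).

We know of no earlier method that reaches an arbitrary relative accuracy, for general $R$, with a base smaller than 2.

Section 2 reduces the problem to a question about one real matrix, which is answered in Section 3. The algorithms are given in Section 4. Section 5 contains examples and the lower bound, and Section 6 some concluding remarks.

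## 2 Equivalent transformation

We write $e=(1,\dots,1)^T$ and $D_s=\operatorname{diag}(s)$. We assume that $A^c$ is nonsingular, since otherwise $r^*=0$.

A vector $s\in[-1,1]^n$ is said to *pass at* $r>0$ if the linear system

$$|A^cx|\le rRD_sx,\qquad e^TRD_sx=1 \tag{2.1}$$

is solvable. Since $A^c$ is nonsingular, any nonzero solution of the inequality can be scaled to satisfy the equation. A vector that passes at $r$ also passes at every larger value.

As $D_sx\le|x|$, a solution of (2.1) solves (1.3). It therefore proves that $r^*\le r$, and it yields the singular matrix

$$A^c-rD_yRD_z\in\mathbf A(r),\qquad z=\operatorname{sgn}x,\quad y_i=\frac{(A^cx)_i}{r(R|x|)_i}. \tag{2.2}$$

Here $\operatorname{sgn}0=1$ and $0/0=0$.

The vectors $s\in\{\pm1\}^n$ correspond to the orthants. We shall also use zero components. Setting $s_j=0$ freezes column $j$ at its center, and the sign of $x_j$ then need not be guessed.

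Let $G$ be a real square matrix. A vector $w$ with components in $\{-1,0,1\}$ is called *good for* $G$ if

$$|\xi|\le D_wG\xi\quad\text{for some }\xi\ne0. \tag{2.3}$$

**Lemma 2.1** *Let $r^*<\infty$ and $\alpha\ge1$. There is a real $n\times n$ matrix $G$ with eigenvalue $\alpha$ such that every vector good for $G$ passes at $\alpha r^*$.*

*Proof:* Choose $\Delta$ with $|\Delta|\le r^*R$ and $A^c-\Delta$ singular. Then $G=\alpha(A^c)^{-1}\Delta$ has the eigenvalue $\alpha$. If (2.3) holds, the vector $x=G\xi$ is nonzero and

$$|A^cx|=\alpha|\Delta\xi|\le\alpha r^*R|\xi|\le\alpha r^*RD_wx.\qquad\square$$

The matrix $G$ is used only in the analysis.

For rational data, $L$ will denote the bit size of the input, including $\varepsilon$.

**Lemma 2.2** *An integer $\ell$, polynomial in $L$, can be computed in polynomial time such that either $r^*=\infty$ or $2^{-\ell}\le r^*\le2^\ell$.*

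*Proof:* Let $r^*<\infty$. The function $\det A/\det A^c$ has minimum zero on $\mathbf A(r^*)$. It is affine in each entry, so the minimum is attained at a vertex. Hence $r^*$ is a root of $\det(A^c-rV)$ for a matrix $V$ with $|V|=R$. This polynomial has a nonzero constant term, and its coefficients have size polynomial in $L$, uniformly in $V$. Cauchy's root bounds give the claim. $\square$

## 3 Abundance of good vectors

Fix an integer $b\ge2$ and put

$$\alpha=\frac{b+1}{b-1},\quad \rho=\frac1\alpha,\quad q=\frac1{2b},\quad \lambda=1+\frac7{20b},\quad c_b=\Bigl(4-\frac8{20b+7}\Bigr)^{1/2}. \tag{3.1}$$

We shall use the relations

$$\frac{1-\rho}{1+\rho}=\frac1b,\qquad \lambda^{b-1}\le e^{0.35}<2,\qquad \lambda^{b-1}(\lambda-1)\le q,\qquad c_b^2=\frac{2(2+q)}{\lambda}. \tag{3.2}$$

The third one holds because $0.35\,e^{0.35}<1/2$.

Throughout this section, $G$ is a real $n\times n$ matrix with eigenvalue $\alpha$, and

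$$f(t)=\det(I-GD_t),\qquad t\in[-1,1]^n.$$

This function is multi-affine, that is, affine in each $t_j$. It satisfies $f(0)=1$ and $f(\rho e)=0$.

### 3.1 Outline of the argument

The argument has three stages.

*Stage 1.* Among any $b$ coordinates still equal to $\rho$, one can be made nonpositive while keeping $f\le0$. Only these $b$ coordinates are moved.

*Stage 2.* Null vectors belonging to the two signs of $t_j$ either lie in different orthants, or can be combined so that column $j$ is frozen. A weighted count records both outcomes.

*Stage 3.* The count is exponentially large. Hence either many orthants are good, or one orthant admits many sets of frozen columns.

### 3.2 Moving one coordinate across zero

A multi-affine function $g$ of $k$ variables is determined by its values at the vertices of the cube. In particular,

$$g(\rho e)=\sum_{v\in\{\pm1\}^k}\omega(v)g(v),\qquad \omega(v)=\Bigl(\frac{1+\rho}2\Bigr)^kb^{-\#\{i:\,v_i=-1\}}. \tag{3.3}$$

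Let $v^j$ denote $v$ with its $j$th sign reversed.

**Lemma 3.1** *Let $g$ be multi-affine in $b$ variables, with $g(\rho e)\le0$. Then $g(t)\le0$ for some $t\in[-1,1]^b$ that has a nonpositive component.*

*Proof:* Suppose not. Then $g(v)>0$ at each vertex $v\ne e$. Moreover, $g(e)+g(e^j)>0$ for each $j$, because this is twice the value at a point whose $j$th component is zero. By (3.3),

$$\frac{g(\rho e)}{\omega(e)}\ \ge\ g(e)+\frac1b\sum_{j=1}^bg(e^j)\ =\ \frac1b\sum_{j=1}^b\bigl(g(e)+g(e^j)\bigr)\ >\ 0,$$

a contradiction. $\square$

### 3.3 Counting orthants and frozen columns

A *restriction* is a map $\tau:P\to\{\pm1\}$ defined on a set $P\subseteq\{1,\dots,n\}$. It determines the box

$$Q_\tau=\{t\in[-1,1]^n:\ \tau_it_i\ge0\text{ for }i\in P\}.$$

For $z\in\{\pm1\}^n$, consider the convex set

$$C(z,\tau)=\{\xi:\ |\xi|\le D_zG\xi,\ \ z^TG\xi=1,\ \ \tau_iz_i\xi_i\ge0\text{ for }i\in P\}.$$

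Let $Z(z,\tau)$ be the family of index sets $T$, disjoint from $P$, such that some $\xi\in C(z,\tau)$ vanishes on $T$. Define

$$\Phi(\tau)=\sum_{z\in\{\pm1\}^n}\ \sum_{T\in Z(z,\tau)}q^{|T|}. \tag{3.4}$$

**Lemma 3.2** *If $f(t)\le0$ for some $t\in Q_\tau$, then $\Phi(\tau)\ge2$.*

*Proof:* Since $f(0)=1$, the segment from $0$ to $t$ contains a zero $t'\in Q_\tau$ of $f$. Take $u$ with $u=GD_{t'}u$ and $\|u\|_1=1$. Put $\xi=D_{t'}u$ and $z=\operatorname{sgn}u$. Then $G\xi=u$, $|\xi|\le D_zu$ and $z^Tu=1$. Also, $\tau_iz_i\xi_i=\tau_it'_i|u_i|\ge0$ for $i\in P$.

Thus $\xi\in C(z,\tau)$ and $-\xi\in C(-z,\tau)$. The empty set therefore belongs to both $Z(z,\tau)$ and $Z(-z,\tau)$. $\square$

The next lemma is a weighted form of the induction step in Pajor's version of the Sauer–Shelah lemma [11]. Convexity enters as it does in Lawrence's theory of orthants met by convex sets [8].

**Lemma 3.3** *Let $j\notin P$, and let $\tau^+$ and $\tau^-$ extend $\tau$ by $\tau_j=1$ and $\tau_j=-1$, respectively. Then*

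$$\Phi(\tau)\ge\Phi(\tau^+)+q\,\Phi(\tau^-). \tag{3.5}$$

*Proof:* Fix $z$ and a set $T$ disjoint from $P\cup\{j\}$. If $T$ belongs to $Z(z,\tau^+)$ or to $Z(z,\tau^-)$, then it belongs to $Z(z,\tau)$.

Suppose it belongs to both, and let $\xi^+,\xi^-$ be corresponding vectors. Then $z_j\xi_j^+\ge0\ge z_j\xi_j^-$. Some convex combination of the two vectors has a zero $j$th component. It lies in $C(z,\tau)$ and vanishes on $T$, so $T\cup\{j\}\in Z(z,\tau)$.

Since $q\le1$, in all cases the joint contribution of $(z,T)$ and $(z,T\cup\{j\})$ to $\Phi(\tau)$ is at least

$$q^{|T|}\bigl(\mathbf 1[T\in Z(z,\tau^+)]+q\,\mathbf 1[T\in Z(z,\tau^-)]\bigr).$$

Summing over $z$ and $T$ gives (3.5). $\square$

**Lemma 3.4** *Let $t\in Q_\tau$ satisfy $f(t)\le0$. Suppose that $t_i=\rho$ for all $i$ in a set $F$ of $m$ indices disjoint from $P$. Then $\Phi(\tau)\ge\lambda^m$.*

*Proof:* We use induction on $m$. For $m<b$, the claim follows from Lemma 3.2 and $\lambda^{b-1}<2$.

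Let $m\ge b$, and choose $J\subseteq F$ with $|J|=b$. Apply Lemma 3.1 to $f$ as a function of the coordinates in $J$. We obtain an index $j\in J$ and a point $t'\in[-1,1]^n$, equal to $t$ outside $J$, with $t'_j\le0$ and $f(t')\le0$.

Form $\tau^\pm$ with this $j$. Then $t\in Q_{\tau^+}$. Also $t'\in Q_{\tau^-}$, because $J$ is disjoint from $P$. The induction hypothesis applies to $(\tau^+,t,F\setminus\{j\})$ and to $(\tau^-,t',F\setminus J)$. By (3.5) and (3.2),

$$\Phi(\tau)\ge\lambda^{m-1}+q\lambda^{m-b}\ge\lambda^m.\qquad\square$$

### 3.4 Main results

Let $\pi_n$ be the following distribution on $\{-1,0,1\}^n$.

- With probability $1/2$, draw a uniform vector from $\{\pm1\}^n$.
- Otherwise draw the components independently. Each is $0$ with probability $1/(4b+1)$, and is $+1$ or $-1$ with probability $2b/(4b+1)$ each.

**Theorem 3.1** *If a real $n\times n$ matrix $G$ has the eigenvalue $\alpha=(b+1)/(b-1)$, then a vector drawn from $\pi_n$ is good for $G$ with probability at least $c_b^{-n}$.*

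*Proof:* Let $\tau$ be the empty restriction. Lemma 3.4 with $t=\rho e$ gives $\Phi(\tau)\ge\lambda^n$.

Let $S\ge1$ be the number of vectors $z$ with $C(z,\tau)\ne\emptyset$. All of them are good. The first way of drawing therefore succeeds with probability

$$p_1\ge S/2^n.$$

For one of these vectors $z$, we have $\sum_{T\in Z(z,\tau)}q^{|T|}\ge\lambda^n/S$. For $T\in Z(z,\tau)$, let $w$ be obtained from $z$ by putting zeros on $T$. A vector $\xi\in C(z,\tau)$ vanishing on $T$ satisfies (2.3), so $w$ is good. Distinct sets $T$ give distinct vectors $w$, and the second way of drawing produces $w$ with probability $q^{|T|}/(2+q)^n$. Its success probability is thus

$$p_2\ge\frac{\lambda^n}{S(2+q)^n}.$$

Consequently,

$$\frac{p_1+p_2}2\ge\sqrt{p_1p_2}\ge\Bigl(\frac{\lambda}{2(2+q)}\Bigr)^{n/2}=c_b^{-n}.\qquad\square$$

Call a list of vectors in $[-1,1]^n$ *$\alpha$-complete* if, for all real $A^c$ and $R\ge0$ with $0<r^*<\infty$, some member passes at $\alpha r^*$. Such a list gives a finite regularity criterion. If no member passes at $\alpha$, then $\mathbf A(1)$ is regular. If a member passes, then $\mathbf A(\alpha)$ contains a singular matrix.

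We use the following bound [9, Theorem 6.2.1]: $M$ real polynomials of degree at most $d$ in $D$ variables, where $M\ge D\ge2$, have at most $(50dM/D)^D$ sign patterns. In particular, for $n\ge2$,

$$\text{at most }12^n\text{ polynomials of degree}\le n\text{ in }n^2\text{ variables have at most }e^{7n^3}\text{ sign patterns.} \tag{3.6}$$

**Theorem 3.2** *Let $n\ge2$. With probability at least $1-e^{-n^3}$, a list of $\lceil8n^3c_b^n\rceil$ independent draws from $\pi_n$ is $\alpha$-complete, where $\alpha=(b+1)/(b-1)$.*

*Proof:* We use the standard net argument [4]. Condition (2.3) says that the cone $M_w\xi\ge0$ is nontrivial, where

$$M_w=\begin{pmatrix}D_wG-I\\ D_wG+I\end{pmatrix}.$$

This matrix has rank $n$, so the cone is pointed. It is nontrivial exactly when it has an extreme ray.

By Cramer's rule, this means that some $n-1$ rows have the following property: the $2n$ determinants obtained by appending a row of $M_w$ to them are not all zero, and no two have opposite signs. Hence the set of good vectors is determined by the signs of the maximal minors of the matrices $M_w$.

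These are at most $3^n4^n$ polynomials of degree at most $n$ in the entries of $G$. By (3.6), at most $e^{7n^3}$ sets of good vectors occur. By Theorem 3.1, each set arising from a matrix with eigenvalue $\alpha$ is missed with probability at most $e^{-8n^3}$. A union bound and Lemma 2.1 finish the proof. $\square$

## 4 Algorithms

In this section the data are rational and $0<\varepsilon\le1$. We take $b=\lfloor2/\varepsilon\rfloor+2$. Then $b\le4/\varepsilon$, and

$$\alpha<1+\varepsilon,\qquad c_b\le2-\frac2{20b+7}\le2-\frac{2\varepsilon}{87}<2-\frac\varepsilon{50}. \tag{4.1}$$

### 4.1 General interval matrices

**Algorithm 4.1** (random tests).

0. Compute $\ell$ from Lemma 2.2. Set $\eta=(1+\varepsilon-\alpha)2^{-\ell}$ and $\bar r=\infty$. Carry out Steps 1–3 a total of $\lceil n(2-\varepsilon/50)^n\rceil$ times.
1. Draw $s$ from $\pi_n$. If $s$ does not pass at $2^{\ell+1}$, end this repetition.
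2. Bisect $[0,2^{\ell+1}]$ until an interval $[r',r'']$ of length at most $\eta$ is reached. Maintain that $s$ passes at $r''$, and that either $r'=0$ or $s$ fails at $r'$.
3. If $r''<\bar r$, set $\bar r=r''$ and store the singular matrix (2.2).
4. Termination. Return $\bar r$ and the stored matrix.

**Theorem 4.1** *Algorithm 4.1 runs in time $(2-\varepsilon/50)^nL^{O(1)}$ and in polynomial space. It always returns $\bar r\ge r^*$, together with a singular matrix in $\mathbf A(\bar r)$ if $\bar r$ is finite. With probability at least $1-e^{-n}$,*

$$r^*\le\bar r\le(1+\varepsilon)r^*. \tag{4.2}$$

*Proof:* Each repetition solves polynomially many linear programs of polynomial size. The inequality $\bar r\ge r^*$ follows from (2.2), and it settles the case $r^*=\infty$.

Let $r^*<\infty$. By Lemma 2.1, Theorem 3.1 and (4.1), the probability that no drawn vector passes at $\alpha r^*$ is at most $e^{-n}$. A vector that does pass there also passes at $2^{\ell+1}$. For this vector, Step 2 ends with $r'<\alpha r^*$. Hence $r''\le\alpha r^*+\eta\le(1+\varepsilon)r^*$. $\square$

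### 4.2 Use of known signs

Suppose that an upper bound $r_0\ge r^*$ is available. Suppose also that we know signs $z_i$, for $i$ in a set $P$, with the following property.

**Assumption 4.1.** For every solution $x$ of (1.3) with $r=r_0$, either $x$ or $-x$ satisfies $z_ix_i\ge0$ for all $i\in P$.

This is the information supplied by the first enclosure of the right eigenvector in [7], whenever that enclosure can be computed. Left eigenvectors can be used instead by transposing the data.

**Theorem 4.2** *Under Assumption 4.1, with $m=n-|P|$, a bound $\bar r\ge r^*$ can be computed in time $(2-\varepsilon/50)^mL^{O(1)}$ that satisfies (4.2) with probability at least $1-e^{-n}$.*

*Proof:* Let $F$ be the complement of $P$. Start with $\bar r=r_0$ and draw $\lceil n(2-\varepsilon/50)^m\rceil$ vectors $w$ from $\pi_m$. Apply the tests and bisection of Algorithm 4.1 to $(z,0)$ and to all the vectors $(z,\pm w)$. If $r_0\le\alpha r^*$ there is nothing to prove, so let $\alpha r^*<r_0$.

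Take $\Delta$ as in Lemma 2.1. Denote the column blocks of $\Delta$ and $R$ by subscripts $P$ and $F$. Let $A'$ be obtained from $A^c$ by subtracting $\Delta_P$ from the columns in $P$.

*Case A: $A'$ is singular.* A null vector satisfies $|A^cx|\le r^*R_P|x_P|$. By Assumption 4.1, $(z,0)$ passes at $r^*$.

*Case B: $A'$ is nonsingular.* Let $G$ consist of the rows in $F$ of $\alpha(A')^{-1}\Delta_F$. If $x$ is a null vector of $A^c-\Delta$, then $x_F\ne0$ and $Gx_F=\alpha x_F$. So Theorem 3.1 applies in dimension $m$.

Let $w$ and $\xi$ satisfy (2.3), and now put $x=\alpha(A')^{-1}\Delta_F\xi$. Then $x_F=G\xi\ne0$, and

$$|A^cx|=|\Delta_Px_P+\alpha\Delta_F\xi|\le\alpha r^*\bigl(R_P|x_P|+R_FD_wx_F\bigr).$$

In particular, $x$ solves (1.3) with $r=r_0$. By Assumption 4.1, either $(z,w)$ or $(z,-w)$ passes at $\alpha r^*$. The rest is as in Theorem 4.1. $\square$

### 4.3 Interval linear systems

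For a right-hand side with center $a$ and radius $d\ge0$, let

$$\Sigma(r)=\{x:\ |A^cx-a|\le r(R|x|+d)\}$$

be the solution set with all radii multiplied by $r$.

**Theorem 4.3** *Suppose that $\mathbf A(1)$ is regular, and fix an index $i$. In time $(2-\varepsilon/50)^nL^{O(1)}$ one can compute a point $\hat x\in\Sigma(1)$ such that, with probability at least $1-e^{-n}$,*

$$\hat x_i\ge\max\{x_i:\ x\in\Sigma(1/(1+\varepsilon))\}.$$

*Proof:* Draw vectors $w$ as in Algorithm 4.1. For $s=0$ and for each $s=\pm w$, maximize $x_i$ subject to

$$|A^cx-a|\le RD_sx+d, \tag{4.3}$$

and return the best point found. All feasible points lie in the bounded set $\Sigma(1)$.

Let $x^0$ maximize $x_i$ over $\Sigma(\rho)$, and put $\beta=x_i^0$. By [10], $(A^c-\Delta)x^0=a'$ for some $|\Delta|\le\rho R$ and $|a'-a|\le d$. If $((A^c)^{-1}a')_i\ge\beta$, then $s=0$ already attains $\beta$.

Otherwise $x^0\ne0$, and the system

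$$A^cx-\gamma a'=\alpha\Delta\xi,\qquad x_i=\gamma\beta$$

has a unique solution $(x,\gamma)\in\mathbb R^{n+1}$ for every $\xi$. Write $x=G\xi$. For $\xi=x^0$ the solution is $(\alpha x^0,\alpha)$, so $G$ has the eigenvalue $\alpha$.

If $w$ and $\xi$ satisfy (2.3), then $x\ne0$ and $|A^cx-\gamma a'|\le RD_wx$. Regularity excludes $\gamma=0$. Hence $x/\gamma$ satisfies (4.3) with $s=(\operatorname{sgn}\gamma)w$, and its $i$th component is $\beta$. Theorem 3.1 gives the stated probability. $\square$

### 4.4 A deterministic method for rank-one parameters

The extension to parametric matrices is raised in [7]. Consider

$$A(p)=A^c-\sum_{k=1}^Kp_ku_kv_k^T,\qquad r^*=\min\{\|p\|_\infty:\ \det A(p)=0\}, \tag{4.4}$$

with given vectors $u_k,v_k$. This includes interval matrices with $K$ uncertain entries. It also includes the sign-real spectral radius of a $K\times K$ matrix $M$, which is $1/r^*$ for $A(p)=I-MD_p$. The function $\det A(p)$ is multi-affine, so Lemma 2.2 holds with the same proof.

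**Lemma 4.1** *There are an integer $m$ and a set $H\subseteq\{-1,0,1\}^m$, depending only on $\varepsilon$, with $0\in H$ and $|H|\le(2-\varepsilon/50)^m$, that have the following property. If $G$ is a real $m\times m$ matrix and $\det(I-GD_t)\le0$ for some $t\in\{\pm\rho\}^m$, then the same inequality holds for some $t\in H$.*

*Proof:* Put $B=4b$. Draw a point of $[-1,1]^B$ by taking a uniform vertex with probability $3/5$, and the midpoint of a uniform edge otherwise.

Let $g$ be multi-affine and nonpositive at a point of $\{\pm\rho\}^B$. We claim that $g\le0$ at the drawn point with probability at least $\frac65\,2^{-B}$. By symmetry, assume that $g(\rho e)\le0$. By (3.3), some vertex $v$ has $g(v)\le0$. If there are two such vertices, the claim holds.

Suppose $v$ is the only one. Each neighbor satisfies $\omega(v^j)\ge\omega(v)/b$. If $b$ neighbors had $g(v^j)>-g(v)$, then (3.3) would give $g(\rho e)>0$. Thus $g\le0$ at the midpoints of at least $3b$ of the $2b\cdot2^B$ edges. The probability is then at least $(\frac35+\frac25\cdot\frac32)2^{-B}$, which proves the claim.

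Now let $m=\kappa B$, and draw $\kappa$ groups of $B$ coordinates independently. Applying the claim to one group after another gives success probability at least $(6/5)^\kappa2^{-m}$ for $g(t)=\det(I-GD_t)$.

By (3.6), the $3^m$ polynomials $G\mapsto\det(I-GD_t)$ with $t\in\{-1,0,1\}^m$ have at most $e^{7m^3}$ sign patterns. As in Theorem 3.2, some list of $\lceil8m^32^m(5/6)^\kappa\rceil$ points works for all $G$. Add the point $0$ to it. Since

$$2(5/6)^{1/(4b)}\le2(5/6)^{\varepsilon/16}<2-\varepsilon/45,$$

the size bound holds for large $\kappa$. $\square$

**Theorem 4.4** *For each fixed rational $\varepsilon\in(0,1]$, there is a deterministic algorithm for (4.4) with running time $O((2-\varepsilon/50)^KL^{O(1)})$. It either establishes that $r^*=\infty$ or returns $\bar r$ with $\bar r/(1+\varepsilon)\le r^*\le\bar r$.*

*Proof:* The finite set $H$ is built into the algorithm. Add zero terms so that $m$ divides $K$, and put $h(p)=\det A(p)/\det A^c$. Accept $r>0$ if $h(rt)\le0$ for some $t\in H^{K/m}$. By continuity, acceptance implies $r^*\le r$.

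Conversely, let $r^*\le\rho r$. By multi-affinity, $h(rt)\le0$ for some $t\in\{\pm\rho\}^K$. We replace the groups of $m$ coordinates of $t$ by members of $H$, one group at a time, keeping $h(rt)\le0$.

With the other groups fixed, let $g$ be $h(rt)$ as a function of the current group. If $g(0)\le0$, choose $0$. Otherwise the corresponding matrix $A'$ is nonsingular, and

$$g(t')=g(0)\det\bigl(I-rV^T(A')^{-1}UD_{t'}\bigr),$$

where the columns of $U$ and $V$ are the vectors $u_k$ and $v_k$ of this group. Lemma 4.1 supplies the replacement. Hence $r$ is accepted.

Rejection of $r$ therefore implies $r<\alpha r^*$. If $2^{\ell+1}$ is rejected, then $r^*=\infty$. Otherwise bisect as in Algorithm 4.1, keeping an accepted right endpoint and a left endpoint that is zero or rejected. The final right endpoint lies between $r^*$ and $\alpha r^*+\eta\le(1+\varepsilon)r^*$. $\square$

## 5 Examples

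The two examples represent the extreme cases of the dichotomy in Theorem 3.1. Let $\Pi$ be the cyclic shift, $(\Pi x)_{j+1}=x_j$, with indices taken modulo $n$.

**Example 1.** Let $A^c=I$ and $R=\Pi$, so that $r^*=1$. The inequality in (2.1) reads $|x_{j+1}|\le rs_jx_j$. If some $s_j$ is zero, it forces $x=0$. Thus no column can be frozen, however large $r$ is. On the other hand, every $s\in\{\pm1\}^n$ passes at $r^*$.

**Example 2.** Let $\alpha\ge1$ be arbitrary, and put $\rho=1/\alpha$. For $z\in\{\pm1\}^n$, take

$$A^c=(1+\rho)I-D_z\Pi D_z,\qquad R=\Pi. \tag{5.1}$$

We have $A^cz=\rho z$ and $\|A^cx\|_\infty\ge\rho\|x\|_\infty$ for all $x$. Hence $r^*=\rho$.

Suppose that $s\in[-1,1]^n$ passes at $\alpha r^*=1$. With $u=D_zx$, the test reads

$$|(1+\rho)u_{j+1}-u_j|\le z_js_ju_j,\qquad j=1,\dots,n. \tag{5.2}$$

Thus $(1+\rho)u_{j+1}$ lies between $0$ and $(1+|s_j|)u_j$. If one component of $u$ vanished, all would vanish. So all components are nonzero and have the same sign.

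The right-hand sides of (5.2) are nonnegative. Hence, on the support of $s$, the signs of $s$ agree either with $z$ throughout or with $-z$ throughout. In particular, no full sign vector other than $\pm z$ passes. Multiplying the bounds on $u_{j+1}/u_j$ also gives

$$(1+\rho)^n\le\prod_j(1+|s_j|)\le2^{|\operatorname{supp}s|}. \tag{5.3}$$

This example limits what any fixed list can achieve.

**Theorem 5.1** *For every $\alpha\ge1$, an $\alpha$-complete list has at least $\frac12(1+1/\alpha)^n$ members. Consequently, for $n\ge2$ and $0<\varepsilon\le1$, the smallest size $N$ of a $(1+\varepsilon)$-complete list satisfies*

$$\tfrac12(2-\varepsilon)^n\le N\le\bigl\lceil8n^3(2-\varepsilon/50)^n\bigr\rceil.$$

*Proof:* By Example 2 and (5.3), a given $s$ passes for at most

$$2\cdot2^{n-|\operatorname{supp}s|}\le2^{n+1}(1+\rho)^{-n}$$

of the $2^n$ choices of $z$ in (5.1). This proves the first claim. The second follows from $1+1/(1+\varepsilon)\ge2-\varepsilon$, Theorem 3.2 and (4.1). $\square$

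For $\alpha=1$, the lower bound is $2^{n-1}$, the number of tests in the usual orthant decomposition.

## 6 Concluding remarks

It has been shown that the regularity radius of an arbitrary rational interval matrix can be approximated, with high probability and to any fixed relative accuracy, exponentially faster than by searching all orthants. For fixed lists of the tests (2.1), the optimal base is $2-\Theta(\varepsilon)$. This lower bound does not apply to adaptive methods or to other kinds of tests.

The results are asymptotic. The proved saving is small for moderate $n$, no numerical experiments have been made, and no improvement for exact computation is claimed.

For general $R$, the upper bound $\bar r$ is verified, whereas the lower bound $\bar r/(1+\varepsilon)$ holds only with high probability. An explicit construction of the lists in Theorem 3.2 would make both bounds rigorous, as they already are in Theorem 4.4. It also remains to close the gap between the constants in Theorem 5.1.

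## References

[1] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[2] D. Hartman and M. Hladík. Tight bounds on the radius of nonsingularity. In *Scientific Computing, Computer Arithmetic, and Validated Numerics*, LNCS 9553, Springer, 2016.

[3] D. Hartman and M. Hladík. Regularity radius: properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988, 2018.

[4] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[5] E. A. Hirsch. Worst-case study of local search for MAX-$k$-SAT. *Discrete Appl. Math.*, 130:173–184, 2003.

[6] C. Jansson and J. Rohn. An algorithm for checking regularity of interval matrices. *SIAM J. Matrix Anal. Appl.*, 20:756–776, 1999.

[7] L. V. Kolev. A method for determining the regularity radius of interval matrices. *Reliable Computing*, 16:1–26, 2011.

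[8] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.*, 104:155–173, 1983.

[9] J. Matoušek. *Lectures on Discrete Geometry*. Springer, New York, 2002.

[10] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[11] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

[12] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 6:1–9, 1993.

[13] J. Rohn. Positive definiteness and stability of interval matrices. *SIAM J. Matrix Anal. Appl.*, 15:175–184, 1994.

[14] J. Rohn. Forty necessary and sufficient conditions for regularity of interval matrices: a survey. *Electron. J. Linear Algebra*, 18:500–512, 2009.

[15] S. M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.*, 266:1–42, 1997.

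[16] S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Review*, 41:102–112, 1999.

[17] M. J. Tsatsomeros and L. Li. A recursive test for P-matrices. *BIT*, 40:410–414, 2000.

[18] T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.
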